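# Optimal Dropout for Shallow and Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Gong and Yang proposed a dropout that keeps feature $i$ with probability proportional to its root mean square $\sigma_i$. This choice minimizes one factor in an upper bound on the risk, which leaves open whether a different dropout could do much better. We answer this question by comparing all learners that keep $Q$ feature values in total, however they choose them. For linear models we introduce **multilevel dropout**, which uses the same probabilities but varies the dropout level across examples. It removes the dropout bias for every Lipschitz loss, convex or not, and it is minimax optimal up to logarithms for every sequence $\sigma$. Every method that caps the number of features per example can be polynomially worse. For norm-bounded ReLU networks the conclusion is reversed. Their minimax rate has an additional term, and single-level dropout attains it. The bounds match up to logarithms unless the second moments are concentrated on logarithmically many features. For example, when $\sigma_i=1/i$ the optimal excess risk is $\widetilde\Theta(Q^{-1/2})$ for linear models and $\widetilde\Theta(Q^{-1/3})$ for networks, although both have the rate $n^{-1/2}$ on $n$ complete examples.

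## 1 Introduction

Dropout trains a model on examples from which features have been deleted at random [18]. Li, Gong and Yang [14] asked how these deletions should be distributed. They make $k$ multinomial draws from the features of each of $n$ examples, with probabilities proportional to $\sigma_i=\sqrt{\mathrm E[x_i^2]}$. For a linear model, their bound on the excess risk is of order

$$
R(\mathbf w_*)+\frac{\|\sigma\|_2}{\sqrt n}+\frac{\|\sigma\|_1}{\sqrt{nk}}, \tag{1}
$$

where $R$ is the regularizer that dropout adds to the risk. Three questions remain. Can the first term, which does not decrease with $n$, be removed? Is the last term the true price of deleting features? Does the answer for linear models carry over to networks, where the rule has been applied by analogy?

In this paper, we answer these questions for dropout on the inputs. We charge the learner for each feature value that it keeps and compute the minimax excess risk. The first term of (1) can be removed at a logarithmic cost. To do so we corrupt most examples heavily and a few lightly, and use the latter to estimate the regularizer and subtract it. Few such examples are needed, because the empirical regularizer concentrates much faster than the empirical risk. The last term of (1) is unavoidable once $nk$ exceeds the number of features.

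For networks no such correction is possible. A network can store a separate offset for each of many regions of the input space. We construct distributions in which finding each offset takes as many feature values as evaluating the network accurately. For $\sigma_i=1/i$, a linear model attains its complete-data rate, up to logarithms, with polylogarithmically many features per example on average. A network needs about $\sqrt n$.

The contributions are as follows.

- We propose multilevel dropout and prove (1), up to logarithms, without the regularizer and without convexity or smoothness (Theorem 1).
- We determine the minimax rate for linear models for every $\sigma$, and show that a varying dropout level is necessary to attain it (Theorems 2 and 3).
- We determine the minimax rate for deep networks and give keep probabilities that attain it. The polynomial gap from linear models already appears for the logistic loss (Theorem 4).

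Sections 2 and 3 cover earlier work and the setting. Section 4 states the results and Section 5 evaluates them for power laws. All proofs are in the supplement.

## 2 Related Work

This section discusses work on dropout, on learning from few attributes, and on the techniques that we borrow.

Wager et al. [20] interpreted dropout as a data-dependent regularizer, and Li et al. [14] optimized its probabilities within the bound (1). Multilevel Monte Carlo has been applied to dropout by Blanchet et al. [1] and by Pim and Pryer [16]. Their levels are numbers of masks at a fixed dropout rate, and their target is the dropout model. Our levels are dropout rates, and our target is the uncorrupted risk.

The closest results concern learning with limited attribute observation [5]. Hazan and Koren [10] obtained the worst-case rate $\sqrt{d/(nk)}$ for ridge regression. For support-vector regression, with $k$ attributes on average, their bound for accuracy $\epsilon$ is $(d/k)\exp(O(\log^2(1/\epsilon)))$ examples. Kukliansky and Shamir [12] introduced sampling proportional to $\sigma_i$ and obtained the analogue of the last two terms of (1) for the squared loss. Their estimator relies on the gradient being quadratic in the features. Bullins et al. [4] showed that a cap on the attributes per example limits the attainable precision for the absolute and hinge losses.

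We bound only the total number of features. If all $\sigma_i$ are equal this model is easy, since one can read $Q/d$ complete examples. For unequal $\sigma_i$, we know of no earlier matching bounds for general Lipschitz losses or for networks.

The telescoping estimator is due to Heinrich [11] and Giles [8], and its randomized form to Rhee and Glynn [17]. An advantage of varying over fixed levels is known in infinite-dimensional quadrature [6]. Capped keep probabilities are used in gradient sparsification [21]. Our lower bounds use the methods of Assouad and Le Cam [19] and the loss of high frequencies under Gaussian noise [7]. They also use the fact, due to Bubeck et al. [3], that a network can memorize $M$ labels with total weight about $\sqrt M$. We prove the version that we need.

## 3 Preliminaries

Here we define the budget model and the dropout noise from which our methods are built.

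Fix known numbers $\sigma_1\ge\dots\ge\sigma_d>0$, and put $\sigma_i=0$ for $i>d$. Write

$$S=\sum_i\sigma_i,\qquad V=\sum_i\sigma_i^2 .$$

A distribution $\mathcal P$ of $(\mathbf x,y)$ is *admissible* if $\mathrm E[x_i^2]\le\sigma_i^2$ for all $i$. The features may be correlated and heavy-tailed. The loss $\ell(z,y)$ is $1$-Lipschitz in $z$, and the risk is $\mathcal L(f)=\mathrm E[\ell(f(\mathbf x),y)]$. Subtracting $\ell(0,y)$ changes no excess risk, so in upper bounds we assume $\ell(0,y)=0$.

The class $\mathcal F_L$ consists of the scalar-valued networks

$$\mathbf x\mapsto W_L\big(W_{L-1}\cdots(W_1\mathbf x)_+\cdots\big)_+,\qquad \|W_l\|_F\le1\ \text{ for all } l,$$

of any finite widths. Thus $\mathcal F_1$ is the class of linear models with $\|\mathbf w\|_2\le1$, for which we write $\mathcal L(\mathbf w)$. A Lipschitz constant $G$ and a norm product $r$ multiply the minimax rates by $Gr$. The letters $c,C$ denote positive universal constants.

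**Definition 1 (Feature Budget).** A learner with integer budget $Q\ge1$ is given an unlimited i.i.d. sequence of examples and sees all their labels. It reads at most $Q$ feature values in total, chosen adaptively and possibly at random, and outputs $\widehat f\in\mathcal F_L$. The minimax excess risk is

$$\mathcal E_L(Q)=\sup_{\ell}\ \inf_{\text{learner}}\ \sup_{\mathcal P\text{ admissible}}\Big(\mathrm E[\mathcal L(\widehat f)]-\inf_{f\in\mathcal F_L}\mathcal L(f)\Big).$$

**Remark:** Our methods draw their masks independently of the data. If the masks keep at most $Q/2$ features in expectation, we may redraw them until they keep at most $Q$. By Markov's inequality this at most doubles the expected excess risk. It therefore suffices to bound expected costs by $Q/2$.

**Definition 2 (Capped Dropout).** Draw $U_1,\dots,U_d$ independently and uniformly from $[0,1]$. The dropout of $\mathbf x$ at level $m\ge1$ is

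$$\widehat x^{[m]}_i=\frac{\mathbf 1\{U_i\le p_i^{[m]}\}}{p_i^{[m]}}\,x_i,\qquad p_i^{[m]}=\min\Big\{1,\frac{m\sigma_i}{S}\Big\}.$$

All levels of one example share the same $U_i$. Hence $\widehat{\mathbf x}^{[m]}$ keeps at most $m$ features on average, and lower levels require no further reads.

**Proposition 1.** *Let $\delta=S/m$ and $\boldsymbol\xi=\widehat{\mathbf x}^{[m]}-\mathbf x$. For every $\|\mathbf w\|_2\le1$,*

$$\mathrm E(\mathbf w^\top\boldsymbol\xi)^2\le\delta^2/4,\qquad \mathrm E\|\boldsymbol\xi\|_2^2\le m\delta^2,\qquad \mathrm E\|\widehat{\mathbf x}^{[m]}\|_2^2\le V+S^2/m.$$

**Remark:** Because of the cap, the large features carry no noise. The noise in a prediction is then of order $1/m$, while for multinomial sampling it is generally of order $1/\sqrt m$.

## 4 Learning with Multilevel Dropout

We first remove the regularizer from the bound for linear models. We then show that the result is optimal, and finally turn to networks.

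**Definition 3 (Multilevel Dropout).** Given integers $n\ge2$ and $k\ge1$, let $J=\lceil\frac12\log_2n\rceil$. For $j=0,\dots,J$, take a fresh batch of $n_j=\lceil n2^{-j}\rceil$ examples and apply capped dropout at level $k_j=2^jk$. Writing $\widehat{\mathrm E}_j$ for the average over batch $j$, set

$$
\widehat{\mathcal L}(\mathbf w)=\widehat{\mathrm E}_0\,\ell(\mathbf w^\top\widehat{\mathbf x}^{[k]},y)+\sum_{j=1}^J\widehat{\mathrm E}_j\Big[\ell(\mathbf w^\top\widehat{\mathbf x}^{[k_j]},y)-\ell(\mathbf w^\top\widehat{\mathbf x}^{[k_{j-1}]},y)\Big]. \tag{2}
$$

The output $\widehat{\mathbf w}$ minimizes $\widehat{\mathcal L}$ over the unit ball.

**Theorem 1.** *Multilevel dropout uses at most $3n$ examples and keeps at most $3(J+1)nk$ features in expectation. For every $1$-Lipschitz loss and every admissible distribution,*

$$\mathrm E\sup_{\|\mathbf w\|_2\le1}\big|\widehat{\mathcal L}(\mathbf w)-\mathcal L(\mathbf w)\big|\le C\Big(\sqrt{\frac Vn}+\frac{S\ln n}{\sqrt{nk}}\Big).$$

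*The expected excess risk of $\widehat{\mathbf w}$ is at most twice this bound.*

**Remark:** The masks do not depend on the loss, and the dimension does not appear in the bound. The last batch has only about $\sqrt n$ examples, far too few to estimate the risk itself. The next lemma shows that they suffice to estimate the regularizer. In it, $P_n$ is the average over $n$ independent examples with their masks, and $P$ is the expectation.

**Lemma 1.** *Let $D^{[m]}_{\mathbf w}=\ell(\mathbf w^\top\widehat{\mathbf x}^{[m]},y)-\ell(\mathbf w^\top\mathbf x,y)$. For all $m,n\ge1$,*

$$\mathrm E\sup_{\|\mathbf w\|_2\le1}\big|(P_n-P)D^{[m]}_{\mathbf w}\big|\le\frac{CS}{\sqrt{mn}}.$$

The objective (2) need not be convex, and Theorem 1 makes no claim about running time. For smooth convex losses, such as the logistic loss, and bounded features, the correction can be made inside stochastic gradient descent (SGD).

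**Proposition 2.** *Suppose that $|x_i|\le\sigma_i$ almost surely and that $\ell$ is convex with a $\beta$-Lipschitz derivative $\ell'$. For each example, draw $j\ge1$ with probability $2\cdot3^{-j}$, let $\widetilde{\mathbf x}$ be a level-$k$ dropout of $\mathbf x$ with an independent mask, and set*

$$\mathbf g=\Big[\ell'(\mathbf w^\top\widehat{\mathbf x}^{[k]},y)+\tfrac{3^j}{2}\big(\ell'(\mathbf w^\top\widehat{\mathbf x}^{[2^jk]},y)-\ell'(\mathbf w^\top\widehat{\mathbf x}^{[2^{j-1}k]},y)\big)\Big]\widetilde{\mathbf x}.$$

*This keeps at most $5k$ features on average. With a suitable step size, the average of $n$ projected SGD iterates has expected excess risk at most $(1+3\beta S/k)\sqrt{(V+S^2/k)/n}$.*

### 4.1 Distribution Dependent Minimax Rates

Two functions of the budget describe all our rates. The first is

$$\Phi(Q)=\frac1{\sqrt Q}\sum_{i\le Q}\sigma_i+\Big(\sum_{i>Q}\sigma_i^2\Big)^{1/2}.$$

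For the second, let $N(\gamma)=\sum_i\min\{1,\sigma_i^2/\gamma^2\}$. For real $Q\ge1$, define $\Psi(Q)$ as the unique $\gamma>0$ with

$$\frac V{\gamma^2}\,N(\gamma)=Q. \tag{3}$$

Here $V/\gamma^2$ is the number of complete examples needed for accuracy $\gamma$, and $N(\gamma)$ features suffice to evaluate one prediction to that accuracy. Since $N$ is nonincreasing and $N(\sqrt V)=1$,

$$\Psi(Q)\le\sqrt V,\qquad N(\Psi(Q))\ge1,\qquad \Psi(tQ)\ge\Psi(Q)/\sqrt t\quad(t\ge1). \tag{4}$$

**Theorem 2.** *For every $\sigma$ and every $Q$,*

$$c\,\Phi(Q)\le\mathcal E_1(Q)\le C\ln^{3/2}(2Q)\,\Phi(Q).$$

*The upper bound is attained by multilevel dropout on the first $Q$ features. The lower bound holds for the absolute loss.*

**Remark:** When $Q=nk\ge d$, we have $\Phi(Q)=S/\sqrt{nk}$, which is the last term of (1). The quantity found in [12, 14] is therefore the minimax rate, and choosing features adaptively gains at most a logarithmic factor.

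The next theorem shows that the level must vary across examples.

**Theorem 3.** *For every $\sigma$ and all integers $n,k\ge1$, there is a $1$-Lipschitz loss with the following property. Every learner for $\mathcal F_1$ that receives $n$ labeled examples and reads at most $k$ features of each has expected excess risk at least $c\,\Psi(nk)/\sqrt{\ln(2n)}$ on some admissible distribution.*

**Remark:** This covers multinomial dropout with any probabilities and any training algorithm. The loss in the proof may be nonconvex. Section 5 shows that $\Psi$ can exceed $\Phi$ by a power of the budget.

### 4.2 Optimal Dropout for Deep Learning

For networks we use one level, with keep probabilities that involve both $\sigma_i$ and $\sigma_i^2$.

> **Dropout for deep learning with budget $Q$**
>
> 1. Set $\psi=\Psi(Q)$ and $n=\lfloor V/(4\psi^2)\rfloor$. If $n=0$, output the zero function.
> 2. Set $k=Q/(4n)$, $S_Q=\sum_{i\le Q}\sigma_i$, and for $i\le\min\{Q,d\}$,
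> $$p_i=\min\Big\{1,\ \frac{k\sigma_i}{S_Q}+\frac{\sigma_i^2}{\psi^2}\Big\}. \tag{5}$$
> 3. In each of $n$ examples, keep feature $i\le Q$ independently with probability $p_i$ and divide it by $p_i$. Set all other features to zero.
> 4. Minimize the empirical risk of the corrupted examples over $\mathcal F_L$, to within $\psi$.

**Theorem 4.** *Let $L\ge2$, $q=18+\lceil\log_2Q\rceil$ and $\kappa=\big(\sum_{i\ge2q}\sigma_i^2/V\big)^{1/2}$. Then*

$$c\Big(\Phi(Q)+\frac{\kappa}{q^{5/2}}\Psi(Q)\Big)\le\mathcal E_L(Q)\le C\sqrt L\,\big(\Phi(Q)+\Psi(Q)\big).$$

*The upper bound is attained by the method above. The lower bound holds for the absolute loss. If $L\ge3$ and $\Psi(Q)\le1$, the lower bound $c\kappa q^{-5/2}\Psi(Q)$ also holds for the logistic loss.*

**Remark:** The number $\kappa^2$ is the share of $V$ outside the $O(\log Q)$ largest features. If it is at least inverse polylogarithmic, the bounds match up to logarithms at every fixed depth. In (5), the first summand controls the estimation error, as in [14], and the second controls the bias.

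## 5 Rates under Power-Law Decay

To compare the rates, take $\sigma_i=i^{-\alpha}$ with fixed $\alpha>1/2$ and $d\ge Q$, and let $Q$ grow. Then $N(\gamma)\asymp\gamma^{-1/\alpha}$ in the relevant range, so $\Psi(Q)\asymp Q^{-\alpha/(2\alpha+1)}$. Also $\kappa\asymp q^{1/2-\alpha}$. Let $\alpha_0=(1+\sqrt5)/4\approx0.81$, which solves $\alpha-\frac12=\frac{\alpha}{2\alpha+1}$. Theorems 2 and 4 give the following minimax rates, up to logarithms.

| | $\frac12<\alpha\le\alpha_0$ | $\alpha_0<\alpha<1$ | $\alpha\ge1$ |
|---|---|---|---|
| Linear models | $Q^{1/2-\alpha}$ | $Q^{1/2-\alpha}$ | $Q^{-1/2}$ |
| Networks of fixed depth $L\ge2$ | $Q^{1/2-\alpha}$ | $Q^{-\alpha/(2\alpha+1)}$ | $Q^{-\alpha/(2\alpha+1)}$ |

At $\alpha=1$, accuracy $\epsilon$ costs $\widetilde\Theta(\epsilon^{-2})$ feature values for linear models and $\widetilde\Theta(\epsilon^{-3})$ for networks. By Theorem 3, a cap of $k$ features per example forces $nk=\widetilde\Omega(\epsilon^{-3})$ for linear models too.

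## 6 Conclusion

We have determined, up to logarithms, the best excess risk that input dropout can achieve for a given number of kept features. For linear models, probabilities proportional to $\sigma_i$ are optimal provided that the level varies across examples. For networks, under the condition on $\kappa$, a single level is optimal and the rate can be polynomially slower. The results assume known bounds on the second moments and do not treat dropout on hidden units. Removing the logarithms, and attaining Theorem 1 in polynomial time for nonsmooth convex losses, remain open.

## 7 Supplement

Vector norms are Euclidean, and $\varepsilon_t,\varepsilon_t'$ are independent uniform signs. Suprema may be taken over countable dense subclasses. We use three published facts.

**(F1) Symmetrization and contraction [13, 15].** We have $\mathrm E\sup_g\pm(P_n-P)g\le2\,\mathrm E\sup_g\frac1n\sum_t\varepsilon_tg(Z_t)$. Applying a $1$-Lipschitz scalar function to each $g(Z_t)$ does not increase the right side. If each $\varphi_t:\mathbb R^2\to\mathbb R$ is $\Lambda$-Lipschitz, then for any bounded set of pairs $(a,b)\in\mathbb R^n\times\mathbb R^n$,

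$$\mathrm E\sup_{(a,b)}\sum_t\varepsilon_t\varphi_t(a_t,b_t)\le\sqrt2\Lambda\,\mathrm E\sup_{(a,b)}\sum_t(\varepsilon_ta_t+\varepsilon_t'b_t).$$

**(F2) Bousquet's inequality [2].** Let $Z=\sup_gP_ng$ over a class with $Pg=0$, $|g|\le M$ and $Pg^2\le v$. With probability at least $1-e^{-\lambda}$,

$$Z\le2\mathrm EZ+\sqrt{2v\lambda/n}+2M\lambda/n.$$

**(F3) Complexity of networks [9, Theorem 1].** For any points $\mathbf z_1,\dots,\mathbf z_n$,

$$\mathrm E\sup_{f\in\mathcal F_L}\sum_t\varepsilon_tf(\mathbf z_t)\le(\sqrt{2L\ln2}+1)\Big(\sum_t\|\mathbf z_t\|^2\Big)^{1/2}.$$

### 7.1 Proof of Proposition 1

Given $\mathbf x$, the $\xi_i$ are independent and centered. Since $p_i^{[m]}=\min\{1,\sigma_i/\delta\}$,

$$\mathrm E\xi_i^2\le\sigma_i^2\big(1/p_i^{[m]}-1\big)=\sigma_i(\delta-\sigma_i)_+\le\min\{\delta^2/4,\ \delta\sigma_i\}.$$

The three bounds follow by summation, using $\delta S=m\delta^2=S^2/m$. ∎

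### 7.2 Proof of Lemma 1

Put $\delta=S/m$, $\rho=\delta\sqrt{m/n}=S/\sqrt{mn}$ and $\tau=\delta\sqrt{n/m}$. Write $D_{\mathbf w}=D_{\mathbf w}^{[m]}$, and let $\bar D_{\mathbf w}$ be $D_{\mathbf w}$ clipped to $[-\tau,\tau]$. We have $|D_{\mathbf w}|\le|\mathbf w^\top\boldsymbol\xi|$, and Proposition 1 gives

$$\mathrm E\sup_{\mathbf w}\frac1n\sum_t\varepsilon_t\mathbf w^\top\boldsymbol\xi_t\le\sqrt{\mathrm E\|\boldsymbol\xi\|^2/n}\le\rho. \tag{6}$$

*Step 1: the clipped part.* We have $|D_{\mathbf w}-\bar D_{\mathbf w}|\le r_{\mathbf w}:=(|\mathbf w^\top\boldsymbol\xi|-\tau)_+$, and $Pr_{\mathbf w}\le\delta^2/\tau=\rho$. By (F1) and (6), $\mathrm E\sup_{\mathbf w}P_nr_{\mathbf w}\le3\rho$. Hence

$$\mathrm E\sup_{\mathbf w}|(P_n-P)(D_{\mathbf w}-\bar D_{\mathbf w})|\le4\rho.$$

*Step 2: a partition of the ball.* Let $I=\{i:\sigma_i>\delta\}$. Then $|I|\le m$ and $\sum_{i\notin I}\sigma_i^2\le\delta S=m\delta^2$.

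Map $\mathbf w$ to a center $\mathbf u$ as follows. For $i\in I$, round $w_i$ toward zero to a multiple of $\eta_i=\delta/(\sigma_i\sqrt m)$. For $i\notin I$, set $u_i=0$. Every center has $\|\mathbf u\|\le1$, so $e^{m(1-\|\mathbf u\|^2)}\ge1$. Summing over the lattice, the number of centers is at most

$$e^m\prod_{i\in I}\sum_{z\in\mathbb Z}e^{-m\eta_i^2z^2}\le e^m\prod_{i\in I}\Big(1+\frac{\sqrt\pi\,\sigma_i}{\delta}\Big)\le e^{(1+\sqrt\pi)m}\le e^{3m}.$$

Let $\mathcal C_{\mathbf u}$ be the set of points with center $\mathbf u$. Coordinate $i$ of $\frac1n\sum_t\varepsilon_t\mathbf x_t$ has second moment at most $\sigma_i^2/n$. Treating $I$ and its complement separately,

$$\mathrm E\sup_{\mathbf w\in\mathcal C_{\mathbf u}}\frac1n\sum_t\varepsilon_t(\mathbf w-\mathbf u)^\top\mathbf x_t\le\sum_{i\in I}\frac{\eta_i\sigma_i}{\sqrt n}+\Big(\sum_{i\notin I}\frac{\sigma_i^2}n\Big)^{1/2}\le2\rho. \tag{7}$$

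*Step 3: one cell.* Let $Z_{\mathbf u}^\pm=\sup_{\mathbf w\in\mathcal C_{\mathbf u}}\pm(P_n-P)\bar D_{\mathbf w}$. On example $t$, the value $\bar D_{\mathbf w}$ is the clipping of

$$\ell(\mathbf u^\top\mathbf x_t+a+b,y_t)-\ell(\mathbf u^\top\mathbf x_t+a,y_t)$$

at $a=(\mathbf w-\mathbf u)^\top\mathbf x_t$ and $b=\mathbf w^\top\boldsymbol\xi_t$. This function of $(a,b)$ is $\sqrt5$-Lipschitz. By (F1), (6) and (7), $\mathrm EZ^\pm_{\mathbf u}\le2\sqrt{10}\cdot3\rho\le19\rho$.

*Step 4: all cells.* Apply (F2) with $M=2\tau$, $v=\delta^2$ and $\lambda=4m+s$, where $s\ge0$. There are at most $2e^{3m}\le e^{4m}$ variables $Z^\pm_{\mathbf u}$. Also $\tau/n=\rho/m$ and $\lambda/m\le4+s$. So with probability at least $1-e^{-s}$,

$$\sup_{\mathbf w}|(P_n-P)\bar D_{\mathbf w}|=\max_{\mathbf u,\pm}Z_{\mathbf u}^\pm\le\rho\Big(38+\sqrt{2(4+s)}+4(4+s)\Big).$$

Integrating over $s$ and adding Step 1 proves the lemma. ∎

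### 7.3 Proof of Theorem 1

The number of examples is at most $2n+J+1\le3n$. Since $2^J<2\sqrt n$, batch $j$ keeps at most $n_jk_j\le nk+2^Jk\le3nk$ features in expectation.

The expectation of (2) telescopes to $\mathrm E\,\ell(\mathbf w^\top\widehat{\mathbf x}^{[k_J]},y)$. By Proposition 1, this differs from $\mathcal L(\mathbf w)$ by at most $S/k_J\le S/\sqrt{nk}$.

By (F1) and Proposition 1, the first term of (2) has expected uniform deviation at most $4\sqrt{(V+S^2/k)/n}$. The $j$-th summand equals $\widehat{\mathrm E}_j[D_{\mathbf w}^{[k_j]}-D_{\mathbf w}^{[k_{j-1}]}]$. Since $n_jk_{j-1}\ge nk/2$, two applications of Lemma 1 bound its expected uniform deviation by $CS/\sqrt{nk}$. Summing over the $J\le C\ln n$ levels gives the bound. The excess risk of $\widehat{\mathbf w}$ is at most $2\sup_{\mathbf w}|\widehat{\mathcal L}-\mathcal L|$. ∎

### 7.4 Proof of Proposition 2

The expected cost is at most $k+\sum_{j\ge1}2\cdot3^{-j}2^jk=5k$.

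For large $j$ we have $\widehat{\mathbf x}^{[2^jk]}=\mathbf x$. Hence, given $(\mathbf x,y)$, the mean of the bracket telescopes to $\ell'(\mathbf w^\top\mathbf x,y)$. The factor $\widetilde{\mathbf x}$ is conditionally independent with mean $\mathbf x$, so $\mathrm E\mathbf g=\nabla\mathcal L(\mathbf w)$.

Because $|x_i|\le\sigma_i$, Proposition 1 holds conditionally on $\mathbf x$. The second summand in the bracket therefore has conditional second moment at most

$$\sum_{j\ge1}\frac{3^j}2\Big(\frac{\beta S}{2^{j-1}k}\Big)^2=\frac{6\beta^2S^2}{k^2}.$$

Thus $\mathrm E\|\mathbf g\|^2\le\Gamma^2:=(1+3\beta S/k)^2(V+S^2/k)$. Projected SGD started at zero with step size $\eta$ has the standard bound $1/(2\eta n)+\eta\Gamma^2/2$. Take $\eta=1/(\Gamma\sqrt n)$. ∎

### 7.5 Proof of Theorem 2

**Upper bound.** Setting the features beyond $Q$ to zero changes each risk by at most $(\sum_{i>Q}\sigma_i^2)^{1/2}$. Apply Theorem 1 to the remaining features with $k=1$ and

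$$n=\Big\lfloor Q\Big/\big(6\lceil\tfrac12\log_2Q\rceil+6\big)\Big\rfloor.$$

The expected cost is at most $Q/2$. Since $\sum_{i\le Q}\sigma_i^2\le S_Q^2$, the bound of Theorem 1 is at most $C\ln^{3/2}(2Q)S_Q/\sqrt Q$. If $n<2$, then $Q\le C$, and the zero predictor has excess risk at most $\sqrt V\le C\Phi(Q)$.

**Lower bound.** We use the following adaptive form of Assouad's argument. The learner receives free information $F$, which includes the labels and its own randomness. Its transcript consists of $F$ and the entries that it reads. We may assume that no entry is read twice.

**Lemma 2.** *Let $b=(b_\iota)$ be finitely many uniform independent signs, independent of $F$. Suppose that, given $(F,b)$, the feature entries are independent. Suppose that $F$ assigns each entry to at most one index $\iota$, that the law of the entry depends on $b$ only through $b_\iota$, and that its two possible laws have Kullback–Leibler divergence at most $K_\iota$ in either order. Then the signs are independent given the transcript, and their posterior means satisfy*

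$$\mathrm E|\bar b_\iota|\le\sqrt{K_\iota n_\iota/2},$$

*where $n_\iota$ is the expected number of reads assigned to $\iota$.*

*Proof.* The likelihood is a product over the entries read, and each factor involves at most one sign. This gives posterior independence. Next, $\mathrm E|\bar b_\iota|$ equals the total variation distance between the transcript laws given $b_\iota=1$ and given $b_\iota=-1$. Let $P_b$ be the transcript law given $b$, and let $b'$ be $b$ with sign $\iota$ flipped. By convexity and Pinsker's inequality, that distance is at most $(\frac12\mathrm E_b\mathrm{KL}(P_b\|P_{b'}))^{1/2}$. The chain rule bounds the expected divergence by $K_\iota n_\iota$. ∎

We now prove $\mathcal E_L(Q)\ge c\,\Phi(Q)$ for every $L\ge1$. By continuity there is $\lambda>0$ with

$$T:=\sum_i\min\{\sigma_i^2,\lambda\sigma_i\}=1024\,Q\lambda^2.$$

Let $a_i^2=\frac12\min\{\sigma_i^2,\lambda\sigma_i\}$ with $a_i>0$, so that $\|\mathbf a\|=\sqrt{T/2}=32\lambda\sqrt{Q/2}$. Let $y$ be a uniform sign and set

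$$\mathbf x=y(\mathbf a\circ b+\boldsymbol\zeta),\qquad \zeta_i\sim\mathcal N(0,\sigma_i^2/2)\text{ independent},$$

where $\circ$ is the entrywise product. This distribution is admissible. First take the loss $-yz$.

With $\mathbf w=\mathbf a\circ b/\|\mathbf a\|$, the linear model has risk $-\|\mathbf a\|$. The function $(\mathbf w^\top\mathbf x)_+$, which lies in $\mathcal F_L$ for $L\ge2$, has risk $-\|\mathbf a\|/2$.

Lemma 2 applies with $K_i=4a_i^2/\sigma_i^2$. Since $a_i^2/\sigma_i\le\lambda/2$ and $\sum_in_i\le Q$,

$$\sum_ia_i^2\,\mathrm E|\bar b_i|\le\frac{\lambda}{\sqrt2}\sum_ia_i\sqrt{n_i}\le\lambda\sqrt{Q/2}\,\|\mathbf a\|=\frac{\|\mathbf a\|^2}{32}.$$

Condition on the transcript, and let $f_o(\mathbf z)=\frac12(\widehat f(\mathbf z)-\widehat f(-\mathbf z))$. This function is odd and $1$-Lipschitz. On a fresh example, $\mathrm E[y\widehat f(\mathbf x)]=\mathrm Ef_o(\mathbf a\circ b+\boldsymbol\zeta)$. By posterior independence we can couple $b$ with a uniform sign vector $b'$ so that $\Pr(b_i\ne b_i')=|\bar b_i|/2$. By symmetry $\mathrm Ef_o(\mathbf a\circ b'+\boldsymbol\zeta)=0$. Therefore

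$$\mathrm E[y\widehat f(\mathbf x)\mid\text{transcript}]\le\Big(2\sum_ia_i^2|\bar b_i|\Big)^{1/2}.$$

The expectation of the right side is at most $\|\mathbf a\|/4$. So the excess risk, averaged over $b$, is at least $\|\mathbf a\|/4$.

It remains to compare $T$ with $\Phi(Q)$. The $\sigma_i$ above $\lambda$ sum to at most $T/\lambda=32\sqrt{QT}$. By monotonicity, those among them with $i>Q$ are each at most $32\sqrt{T/Q}$, so their squares sum to at most $1024\,T$. The squares of the $\sigma_i\le\lambda$ sum to at most $T$. Each term of $\Phi(Q)$ is thus at most $33\sqrt T$, and $\|\mathbf a\|\ge c\,\Phi(Q)$.

Finally, replace the label $y$ by $Ry$. We have $0\le|z-Ry|-R+yz\le z^2/(2R)$, and $\mathrm Ef(\mathbf x)^2\le V$ for all $f\in\mathcal F_L$. For large $R$ the lower bound therefore holds for the absolute loss. ∎

### 7.6 Proof of Theorem 3

Let $\lambda^2=4k\ln(2n)$ and $\gamma=\Psi(n\lambda^2)$. By (4), $\gamma\ge\Psi(nk)/\sqrt{4\ln(2n)}$. By (3), either $V/\gamma^2\ge n$ or $N(\gamma)\ge\lambda^2$.

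In each case we give two distributions, indexed by $b=\pm1$, with labels $y=\pm1$. Their transcripts will be within total variation $1/2$. Their risks will be odd in $\mathbf w$ and satisfy $\mathcal L_{-1}=-\mathcal L_1$, with minimum $-\Delta$ for some $\Delta\ge c\gamma$. The two excess risks of any $\mathbf w$ are then nonnegative and sum to $2\Delta$. The two expected excess risks consequently sum to at least $\Delta$, which proves the theorem.

*Case $V/\gamma^2\ge n$.* Take $\mathbf x=(\sigma_1,\dots,\sigma_d)$, $\mathrm Ey=b/(4\sqrt n)$, and the loss $-yz$. The two samples have divergence at most $3/16$, hence total variation below $1/2$. Here $\Delta=\frac14\sqrt{V/n}\ge\gamma/4$.

*Case $N(\gamma)\ge\lambda^2$.* Let $a_i=\min\{\sigma_i,\gamma\}$, so that $\|\mathbf a\|^2=\gamma^2N(\gamma)$. With independent standard Gaussians $\theta,g_1,\dots,g_d$, set

$$x_i=\frac{a_i(\theta+g_i)}{\sqrt2},\qquad \mathrm E[y\mid\theta,\mathbf g]=b\sin(\lambda\theta).$$

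Use the loss $\ell(z,y)=-y\sin(\omega z)/\omega$ with $\omega=\sqrt2\lambda/\|\mathbf a\|$.

Given $(\theta,y)$, the values $\theta+g_i$ are i.i.d. The learner can therefore be simulated from the label and $k$ such values per example. Given these values alone, $\theta$ is Gaussian with variance $1/(k+1)$. So the conditional mean of $y$ has absolute value at most $e^{-\lambda^2/(2k+2)}\le1/(2n)$. This bounds the total variation for one example, and the total over $n$ examples is at most $1/2$.

At $\mathbf w=b\,\mathbf a/\|\mathbf a\|$ we have $\omega\mathbf w^\top\mathbf x=b\lambda(\theta+\zeta)$. Here $\zeta$ is an independent centered Gaussian with variance $\sum_ia_i^4/\|\mathbf a\|^4\le1/N(\gamma)\le\lambda^{-2}$. Hence

$$\Delta\ge\omega^{-1}\,\mathrm E\sin^2(\lambda\theta)\,\mathrm E\cos(\lambda\zeta)\ge\frac\gamma{\sqrt2}\cdot\frac{1-e^{-2\lambda^2}}2\cdot e^{-1/2}\ge\frac\gamma5.\qquad∎$$

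### 7.7 Proof of Theorem 4

Write $\psi=\Psi(Q)$.

**Upper bound.** If $n=0$, the zero function has excess risk at most $\sqrt V<2\psi$. Otherwise $n\ge V/(8\psi^2)$, and by (3) the expected cost is at most $n(k+N(\psi))\le Q/2$.

Let $\widehat{\mathbf x}$ be the corrupted example, and let $\bar{\mathbf x}$ be $\mathbf x$ with the features beyond $Q$ set to zero. Every $f\in\mathcal F_L$ satisfies $|f(\mathbf z)-f(\mathbf z')|\le\|W_1(\mathbf z-\mathbf z')\|$. By (5), $\sigma_i^2(1/p_i-1)\le\psi^2$. The coordinates of $\widehat{\mathbf x}-\bar{\mathbf x}$ are uncorrelated, so

$$\mathrm E\|W_1(\widehat{\mathbf x}-\bar{\mathbf x})\|^2\le\psi^2\|W_1\|_F^2\le\psi^2.$$

The corrupted and uncorrupted risks of any $f$ therefore differ by at most $\psi+\Phi(Q)$.

Again by (5),

$$\frac{\mathrm E\|\widehat{\mathbf x}\|^2}{n}\le\frac{V+S_Q^2/k}{n}\le8\psi^2+\frac{4S_Q^2}{Q}.$$

By (F1) and (F3), the output has expected excess corrupted risk at most $C\sqrt L(\psi+\Phi(Q))$. Together these estimates give the upper bound.

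**Lower bound.** The term $\Phi(Q)$ was proved in Section 7.5. For the other term we may assume $\kappa>0$. We need a memorization lemma in the spirit of [3].

**Lemma 3.** *Every $t:\{\pm1\}^h\to[-1,1]$ is a finite sum $t(\mathbf u)=\sum_jc_j\big(\mathbf v_j^\top(\mathbf u,1)\big)_+$ with total weight*

$$\sum_j|c_j|\,\|\mathbf v_j\|\le2(h+1)(h+3)2^{h/2}.$$

*Proof.* The matrix $2^{-h/2}(e^{\mathrm i\pi\mathbf u^\top\mathbf v/4})_{\mathbf u,\mathbf v\in\{\pm1\}^h}$ is unitary, being a tensor power of the case $h=1$. Hence

$$t(\mathbf u)=\sum_{\mathbf v}\mathrm{Re}\big(z_{\mathbf v}e^{\mathrm i\pi\mathbf u^\top\mathbf v/4}\big),\qquad\sum_{\mathbf v}|z_{\mathbf v}|^2\le1,$$

and so $\sum_{\mathbf v}|z_{\mathbf v}|\le2^{h/2}$. Each summand is a function of $\mathbf u^\top\mathbf v\in\{-h,-h+2,\dots,h\}$ bounded by $|z_{\mathbf v}|$. Interpolate it linearly, with value zero at and below $-h-2$. This uses $h+1$ ReLU units. Their coefficients are the changes of slope, which are at most $2|z_{\mathbf v}|$ in absolute value. Their weight vectors have norm at most $\sqrt{h+(h+2)^2}\le h+3$. ∎

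*Parameters.* Let $h$ be the least integer with $2^hN(\psi)\ge2^{17}Q$. By (3) and (4), $Q/N(\psi)=V/\psi^2$ lies in $[1,Q]$. Hence $17\le h\le q-1$ and $2^h\le2^{18}V/\psi^2$. Set

$$\gamma=2^{-10}\kappa q^{-5/2}\psi,\qquad A=\kappa\sqrt{V/(2q)}.$$

*The even features store an address.* For $j=1,\dots,q$, let $I_j=\{i\le d:i\equiv2j\bmod2q\}$. By monotonicity,

$$\sum_{i\in I_j}\sigma_i^2\ge\sum_{s\ge1}\sigma_{2qs}^2\ge\frac1{2q}\sum_{i\ge2q}\sigma_i^2=A^2.$$

Let $\mathbf e_j$ be the unit vector proportional to $\sigma$ restricted to $I_j$. These vectors are orthonormal. Each example draws $\mathbf u$ uniformly from $\{\pm1\}^h$, and its even features are $A(\sum_{j\le h}u_j\mathbf e_j+\mathbf e_q)$. They satisfy $|x_i|\le\sigma_i$.

*The odd features store a weak signal.* Let $a_i=\min\{\sigma_i,\gamma\}$ for odd $i$, and $a_i=0$ for even $i$. By monotonicity,

$$\nu:=\|\mathbf a\|^2/\gamma^2\ge N(\gamma)/2\ge N(\psi)/2\ge1/2.$$

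Give each address a hidden uniform sign $b(\mathbf u)$, independently across addresses. Each example also draws a uniform sign $\eta$, which will determine its label. For odd $i$, set

$$x_i=a_i\Big(\frac{\mu}{2\sqrt\nu}+\frac{g_i}{32}\Big).$$

Here the $g_i$ are independent standard Gaussians, and $\mu$ is either $(\eta-b(\mathbf u))/2$ or $\eta\,b(\mathbf u)/2$, as specified below. In both cases $|\mu|\le1$, so the distribution is admissible.

*The signs are hard to find.* Give the learner every address and every $\eta$ for free. Flipping $b(\mathbf u)$ changes $\mu$ by one, so Lemma 2 applies with $K_{\mathbf u}=128/\nu$. Since $2^h\nu\ge2^{16}Q$,

$$2^{-h}\sum_{\mathbf u}\mathrm E|\bar b(\mathbf u)|\le8\sqrt{\frac Q{2^h\nu}}\le\frac1{32}. \tag{8}$$

*A network can store the signs.* Let $\mathbf w=\mathbf a/\|\mathbf a\|$. For any $t:\{\pm1\}^h\to[-1,1]$, consider

$$f_t(\mathbf x)=\tfrac14\mathbf w^\top\mathbf x+\tfrac\gamma8t(\mathbf u)=\tfrac\gamma8\big(\mu+t(\mathbf u)\big)+\zeta,$$

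where $\zeta$ is a centered Gaussian with standard deviation at most $\gamma/128$.

The linear part is a sum of two ReLU units of total weight $1/2$. By Lemma 3, $t(\mathbf u)$ is a sum of ReLU units in $\mathbf x$ of total weight at most

$$\frac{3q^22^{h/2}}{A}\le\frac{2^{12}q^{5/2}}{\kappa\psi}=\frac4\gamma.$$

So $f_t$ has total weight at most one. Rescaling each unit to equalize its incoming and outgoing norms shows that $f_t\in\mathcal F_2$. Appending layers of width one shows that $(f_t)_+\in\mathcal F_L$ for every $L\ge3$.

*Absolute loss.* Take $\mu=(\eta-b(\mathbf u))/2$, $y=\gamma(1+\eta)/16$ and $t=(1+b)/2$. Then $f_t=y+\zeta$. Since $y\ge0$, both $f_t$ and $(f_t)_+$ have risk at most $\gamma/128$.

A fresh example has $\eta=b(\mathbf u)$ with probability $1/2$. On this event $\mu=0$, so the law of $\mathbf x$ does not depend on $b$, while $y$ is $0$ or $\gamma/8$ according to $b(\mathbf u)$. Given the transcript, this event and $\mathbf x$, every prediction has expected loss at least $\frac\gamma{16}(1-|\bar b(\mathbf u)|)$. By (8), the learner's average risk is at least $\frac\gamma{32}\cdot\frac{31}{32}$. Its average excess risk is therefore at least $\gamma/128$.

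*Logistic loss, $L\ge3$.* Take $\mu=\eta\,b(\mathbf u)/2$, $y=\eta$ and $t=b/2$. Then $(f_t)_+$ is within $|\zeta|$ of $\frac\gamma8\mathbf 1\{\eta=b(\mathbf u)=1\}$. Averaging over $b$,

$$\mathrm E[y(f_t)_+]\ge\frac\gamma{32}-\frac\gamma{128}=\frac{3\gamma}{128},\qquad \mathrm Ef_t^2\le\frac{\gamma^2}{32}.$$

For the learner, put $\eta'=\eta\,b(\mathbf u)$ on a fresh example. Then $(\mathbf u,\eta',\mathbf x)$ is independent of $b$ and the transcript, and $y=\eta'b(\mathbf u)$. Flipping $\eta'$ moves $\mathbf x$ by a vector of norm $\gamma/2$, and $\widehat f$ is $1$-Lipschitz. So for each fixed transcript, $|\mathrm E[\eta'\widehat f(\mathbf x)\mid\mathbf u]|\le\gamma/4$. By (8),

$$\mathrm E[y\widehat f(\mathbf x)]\le\frac\gamma4\cdot\frac1{32}=\frac\gamma{128}.$$

Finally,

$$\ln(1+e^{-yz})=\ln2-\frac{yz}2+\ln\cosh\frac z2,\qquad 0\le\ln\cosh\frac z2\le\frac{z^2}8.$$

The average excess risk is thus at least $\gamma/128-\gamma^2/256$, which is at least $\gamma/256$ when $\psi\le1$.

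For either loss, some fixed $b$ has excess risk at least $c\gamma=c'\kappa q^{-5/2}\Psi(Q)$. Taking the larger of this bound and $c\,\Phi(Q)$ completes the proof. ∎
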